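# The Price of Ties in Finding Favourite Tuples: A Sharp Threshold at √d/2

Claude

*Autonomous unpublished manuscript*

## Abstract

People who are asked to choose between two tuples of a database often have no preference. We study the search for a tuple of high linear utility among $n$ tuples in $\mathbb R^d$, when the user declares a tie whenever two utilities differ by at most an unknown $\delta$. The known guarantee pays for ties with extra comparisons, and it is at least linear in $n$ for every fixed $\delta>0$. We ask whether one can pay with utility instead, and at what rate.

Suppose that a loss of $\epsilon+(1+r)\delta$ is acceptable, and fix $\kappa>0$. For $r=(\frac12+\kappa)\sqrt d$, we give a single-pass algorithm for random-order streams that makes $\tilde O(d)$ comparisons, however many pairs tie. For $r=(\frac12-\kappa)\sqrt d$, every algorithm needs $\Omega(d^{3/2})$ comparisons, and for $r=o(\sqrt d)$ it needs superpolynomially many. Below the threshold, the cost is governed by the approximate rank of the identity matrix. In fixed dimension, every $r>0$ is attainable with a number of comparisons that is logarithmic in $n$.

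## 1 Introduction

Interactive search helps a user find a good tuple in a database by showing two tuples at a time and asking which is better. In the standard model, tuples are points of $\mathbb R^d$ and utility is an unknown linear function. Zhang, Tatti and Gionis [19] showed that a tuple within $\epsilon$ of the best can be found in one pass over a random-order stream, displaying only real tuples. Their algorithm makes $O(t_0\log t_0\log n)$ comparisons, where $t_0=O(d\log(2d/\epsilon))$.

The same work lets the user declare a tie when two utilities are within $\delta$ of each other. The loss then becomes $\epsilon+2\delta$, and the number of comparisons is multiplied by roughly $\rho$, the size of the largest set of pairwise tied tuples. How to handle a large $\delta$ is left open there.

The factor $\rho$ is large on every input. Utilities lie in $[-1,1]$, so the pigeonhole principle gives $\rho\ge\delta n/3$ for $\delta\le1$. For fixed $\delta$, the guarantee is thus no better than scanning the database. The following example, a case of Theorem 3, shows that some deterioration is unavoidable.

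**Example 1.** There is a database of $31^4=923{,}521$ tuples, described by 31 one-hot attributes with 31 values each and one constant attribute, with the following property. The best utility is 1, and the user overlooks only differences of at most 1%. Yet every algorithm needs over 300,000 comparisons to come within 9% of the best tuple.

This suggests a different question. *If we refuse to ask more questions of an indecisive user than of a decisive one, how much utility must that user give up?* We show that the answer is $(\frac12+o(1))\sqrt d\,\delta$, when comparisons are counted up to polylogarithmic factors. We also determine the cost of giving up less. Table 1 summarizes the results.

**Table 1.** Comparisons for an oracle with ties. Our rows have loss $\epsilon+(1+r)\delta$. Upper bounds omit factors polylogarithmic in $d$, $n$ and $1/\epsilon$, and $\kappa>0$ is fixed. The function $N$ is defined in Section 2.

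| Setting | Upper bound (streaming) | Lower bound (even offline) |
|---|---|---|
| Sequential scan, loss $\delta$ | $n$ | |
| Zhang et al. [19], loss $\epsilon+2\delta$ | $d\rho$, where $\rho\ge\delta n/3$ | |
| $r=(\frac12+\kappa)\sqrt d$ | $d$ | $\Omega(d)$ |
| $r=(\frac12-\kappa)\sqrt d$ | $d^{O(1)}$ | $\Omega(d^{3/2})$ |
| $20\le r\le\sqrt d$ | $d^{O(1)}N(d,\frac4r)$ | $\Omega(N(d-1,\frac1{2r+4}))$ |
| $r\le\frac1{16}$, $d\ge6$ | $(1/r)^{O(d)}$ | $(1/r)^{\Omega(d)}$ |

We make four contributions. (*i*) We give a single-pass algorithm for $r=(\frac12+\kappa)\sqrt d$ whose cost depends on neither $\rho$ nor $\delta$, and is asymptotically at most the tie-free bound of [19]. (*ii*) We prove that the constant $\frac12$ is optimal. (*iii*) We characterize the cost of smaller $r$, up to polynomial factors and a constant factor in $r$. (*iv*) In fixed dimension, we bring the loss arbitrarily close to the information-theoretic limit $\delta$ with logarithmically many comparisons.

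Section 2 defines the problem and Section 3 reviews earlier work. Sections 4 and 5 give the algorithms above and below the threshold, and Section 6 gives the lower bounds. All proofs are in the appendices.

## 2 Problem definition

The database $D$ consists of $n\ge2$ tuples in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. The user has an unknown unit vector $u$, and $\mathrm{util}(x)=u^Tx$. The *loss* of a tuple $x$ is $c-\mathrm{util}(x)$, where $c$ is the best utility in $D$. Dividing the loss by $c$ gives the regret ratio, and the two agree under the convention $c=1$ of [19].

**Assumption 1 (Oracle with ties [19]).** There is an unknown $\delta\ge0$ with the following property. Given $x,y\in D$, the oracle reports a *tie* if $|\mathrm{util}(x)-\mathrm{util}(y)|\le\delta$. Otherwise it reports that the better tuple *beats* the other.

**Problem 1.** Given $\epsilon\in(0,1]$ and a *slack* $r>0$, find a tuple with loss at most $\epsilon+(1+r)\delta$, using few comparisons.

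A loss below $\delta$ cannot be guaranteed, as the database $\{\pm\frac\delta2e_1\}$ with $u=\pm e_1$ shows. The slack measures how far we stay from this limit.

Our algorithms read $D$ once, in uniformly random order. As in [19], memory is measured in stored tuples. In the upper bounds, $d$ may be any known bound on the dimension of the span of $D$.

**Definition 1.** $N(d,\eta)$ is the largest $m$ such that some real $m\times m$ matrix of rank at most $d$ has ones on the diagonal and all other entries in $[-\eta,\eta]$.

Alon [3] proved that such a matrix has rank $\Omega(\log m/(\eta^2\log(1/\eta)))$ whenever $m^{-1/2}\le\eta<1/4$. Gram matrices of random sign vectors give a bound in the other direction. Hence, for $\eta\le1/5$,

$$\lfloor e^{d\eta^2/4}\rfloor\le N(d,\eta)\le(1/\eta)^{O(1+d\eta^2)}.\tag{1}$$

## 3 Related work

**Interactive regret minimization.** Nanongkai et al. [16] introduced the problem and solved it with synthetic tuples. Xie et al. [18] required all displayed tuples to be real. Lall [13] studies the retrieval of all near-optimal tuples, also for users who err on similar tuples. The closest work is [19], from which we take the tie model, the use of a sequence of filters, and the grouping of a sample around representatives.

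**Inference from comparisons.** The filters of [19] build on the inference technique and symmetrization argument of Kane et al. [11, 12]. Cohen-Addad et al. [5] use the cone of a sorted sequence for linear optimization, with an oracle that reports exact equality. Hopkins et al. [10] connect inference with sample compression [9] and bounded memory. We use both symmetrization and compression. The new difficulty is that an inference which combines many comparisons also accumulates their errors.

**Imprecise comparisons.** Threshold indifference goes back to Luce [15]. Ajtai et al. [2] study selection among unstructured items when close comparisons are unreliable. Flanigan and Si [8] report simulations in which using indecisive answers speeds up preference learning.

**Misspecified linear bandits.** Suppose that one can query numerical values with error $\delta$. Then optimal design gives loss $O(\sqrt d\,\delta)$, and a needle hidden among nearly orthogonal vectors shows that much smaller loss is expensive [7, 14]. Our lower bounds adapt this needle argument, using the vectors of DeVore [6]. The upper bounds do not transfer, since a comparison does not reveal the size of a gap. Our main lemma uses a determinant potential [1] with discounting [17], a tool from the same literature.

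## 4 Finding a tuple: slack above the threshold

A *filter* is a region of $\mathbb R^d$, built from a sample, whose tuples can be discarded without comparisons. Algorithm 1 manages the filters.

> **Algorithm 1: Framework** (sample size $s$)
>
> Start with no filters and an empty sample $S$. For each arriving tuple $x$:
> 1. If $x$ lies in a stored filter, discard it and go to the next tuple.
> 2. Make $x$ the *champion* if there is none or if $x$ beats the current one.
> 3. Add $x$ to $S$. If $|S|=s$, build and store a filter from $S$, and empty $S$.
>
> Return the champion.

**Blocks.** Ties prevent us from sorting $S$. However, $O(s\log s)$ comparisons suffice to give each $x\in S$ a *block* number $b(x)$ with two properties (Lemma 5):

- **(B1)** $b(x)$ is a non-increasing function of $\mathrm{util}(x)$.
- **(B2)** The utilities in each block lie in an interval of length $2\delta$.

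**Filters with a budget.** A *fact* is a triple $(y,z,w)$, with weight $w\in\{0,1,2\}$, asserting that $\mathrm{util}(z)-\mathrm{util}(y)\le w\delta$. A set $T$ of tuples and a set of facts about them define the filter

$$\Phi=\mathrm{conv}(T)+\Big\{\sum_{(y,z,w)}\alpha_{yzw}(z-y):\ \alpha\ge0,\ \sum_{(y,z,w)}w\,\alpha_{yzw}\le r\Big\}+\epsilon\mathbb B.\tag{2}$$

The filter is empty if $T$ is empty. Membership can be tested by a convex quadratic program that does not involve $\delta$. The filters of [19] use only differences that are certain to decrease utility. We also use uncertain differences, and charge them to a budget $r$.

Blocks alone locate utilities only to within $2\delta$, which would cost a factor of two in the threshold. Algorithm 2 recovers this factor with a few additional comparisons.

> **Algorithm 2: Fine filter** (parameter $L$)
>
> List $S$ by increasing block number, and lexicographically within a block. Start with an empty sequence $T$ and no facts. The first $2L$ members of $T$ form its first *round*, the next $2L$ its second round, and so on.
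>
> For each $x$ in the list that lies outside the current filter (2):
> 1. For each $y\in T$, add the fact $(y,x,0)$ if $b(y)<b(x)$. Otherwise add $(y,x,2)$ and $(x,y,2)$.
> 2. Append $x$ to $T$, and compare it with each earlier member $y$ of its round. For each tie, add $(y,x,1)$ and $(x,y,1)$.
>
> Return the final filter.

The threshold arises as follows. Numbers in an interval of length $\delta$ have standard deviation at most $\delta/2$, and extrapolating a linear function from a well-chosen sample amplifies this by $\sqrt d$. The proof shows that the unknown and possibly much larger gaps between blocks add almost nothing.

**Theorem 1.** *Let $\kappa\in(0,\frac12]$ and $r=(\frac12+\kappa)\sqrt d$. Set*

$$L=\lceil16/\kappa^2\rceil,\qquad t=\lceil65\kappa^{-1}L^2d\ln(2/\epsilon)\rceil,\qquad s=30t.$$

*Under Assumption 1, Algorithms 1 and 2 return a tuple with loss at most $\epsilon+(1+r)\delta$. With probability at least $1-1/n$, they make $O(t(\kappa^{-2}+\log t)\log n)$ comparisons and store $O(t\log n)$ tuples.*

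For fixed $\kappa$ we have $t=O(d\log(2/\epsilon))$. The loss guarantee holds for every arrival order and on every prefix of the stream. The proof is in Appendix A.

## 5 Finding a tuple: slack below the threshold

For smaller slack we take larger samples and a simpler filter.

> **Algorithm 3: Coarse filter**
>
> Split $S$ into blocks. Return the filter (2) with $T=S$ and the facts $(y,z,2)$ for all $y,z\in S$ with $b(y)\le b(z)$.

**Theorem 2.** *Let $r>0$, and let $\Psi$ be either of the quantities*

$$4\Big(1+\frac{32}{\min(r,2)}\Big)^{2d}\qquad\text{or, if }r\ge20,\qquad(2dr+3)\,N(d,4/r).$$

*Set $\tau=\lceil(1+d\log_2(3/\epsilon))(1+\Psi)\rceil$ and $s=2\tau$. Under Assumption 1, Algorithms 1 and 3 return a tuple with loss at most $\epsilon+(1+r)\delta$. With probability at least $1-1/n$, they make $O(\tau\log\tau\log n)$ comparisons and store $O(\tau\log n)$ tuples.*

By (1), we may take $\Psi=d^{O(1)}r^{O(d/r^2)}$ for $20\le r\le\sqrt d$. This is polynomial in $d$ whenever $r$ is a constant fraction of $\sqrt d$. For fixed $d$ and any fixed $r>0$, we have $\tau=O(\log(2/\epsilon))$. The proof is in Appendix B.

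The coarse filter also tolerates nonlinear preferences. Suppose that the oracle follows an arbitrary function $g$ with $|g-\mathrm{util}|\le\xi$ on $D$. The facts then hold with $\delta+\xi$ in place of $\delta$. The same proof, with tuples ordered by $g$, gives the same costs and a loss in $g$ of at most $\epsilon+(1+r)\delta+(2+r)\xi$.

## 6 Lower bounds

The following bounds apply to randomized algorithms that succeed with probability at least $2/3$. They hold even if the algorithm knows $\delta$ and has the whole database in memory.

**Theorem 3.**

*(a) Let $j\ge1$ be an integer, let $p>j$ be a prime with $p^2<d$, and let $0<\delta\le j/p$. There is a database of $n=p^{j+1}$ tuples on which a loss below $(p/j-1)\delta$ requires at least $n/3-1$ comparisons. The tuples and utility vectors are non-negative, and $c=1$.*

*(b) If $d\ge2$, $\delta\le1/((r+2)d)$ and $\epsilon<\delta/2$, then Problem 1 requires at least $\frac13N(d-1,\frac1{2r+4})-1$ comparisons.*

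*(c) If $d\ge6$, $r\le1/8$, $\delta\le1/2$ and $\epsilon<r\delta$, then Problem 1 requires at least $\frac16(8r)^{-(\lfloor d/2\rfloor-2)/2}$ comparisons.*

**Corollary 4.** *Fix $\kappa\in(0,\frac12)$, let $d\to\infty$, and take $\epsilon=\delta=1/d$.*

- *Slack $(\frac12+\kappa)\sqrt d$ is attainable with $O(d\log^2d\log n)$ comparisons on every database.*
- *Slack $(\frac12-\kappa)\sqrt d$ requires $\Omega(d^{3/2})$ comparisons on a database with $n\le d^{3/2}$.*
- *Slack $o(\sqrt d)$ is not attainable with $\mathrm{poly}(d,\log n)$ comparisons.*

In some dimensions the jump is larger. For $m$ a power of 4, there are $m/2+1$ mutually unbiased bases of $\mathbb R^m$ [4], so $N(m,m^{-1/2})\ge m^2/2$. Part (b) then gives $\Omega(d^2)$ comparisons for $d=m+1$ and $r\le\sqrt m/2-2$.

Part (b) with $r=1$, together with (1), also shows that the loss $\epsilon+2\delta$ targeted in [19] costs $2^{\Omega(d)}$ comparisons in the worst case. The proofs are in Appendix C.

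## 7 Conclusion

Ties need not cost extra comparisons, provided that the user gives up about $\sqrt d\,\delta/2$ in utility. Any smaller constant increases the number of comparisons polynomially.

Several questions remain. For intermediate slack, our explicit bounds differ by a factor $\log r$ in the exponent. Theorems 2 and 3 show that this is the gap in (1), so closing it amounts to determining the approximate rank of the identity. The constants in Theorem 1 are large, and we have not evaluated the filters experimentally. It would also be useful to locate the threshold for users whose answers near $\delta$ are inconsistent.

## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
2. M. Ajtai, V. Feldman, A. Hassidim, J. Nelson. Sorting and selection with imprecise comparisons. ACM Trans. Algorithms 12(2), 2016.
3. N. Alon. Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput. 18, 2009.
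4. A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. Proc. London Math. Soc. 75, 1997.
5. V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
6. R. DeVore. Deterministic constructions of compressed sensing matrices. J. Complexity 23, 2007.
7. S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR 2020.
8. B. Flanigan, M. Si. Internal pluralism and the limits of pairwise comparisons. arXiv:2607.02672, 2026.
9. S. Floyd, M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Machine Learning 21, 1995.
10. M. Hopkins, D. Kane, S. Lovett, M. Moshkovitz. Bounded memory active learning through enriched queries. COLT 2021.
11. D. Kane, S. Lovett, S. Moran. Generalized comparison trees for point-location problems. ICALP 2018.
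12. D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS 2017.
13. A. Lall. The indistinguishability query. ICDE 2024.
14. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.
15. R. D. Luce. Semiorders and a theory of utility discrimination. Econometrica 24, 1956.
16. D. Nanongkai, A. Lall, A. Das Sarma, K. Makino. Interactive regret minimization. SIGMOD 2012.
17. Y. Russac, C. Vernade, O. Cappé. Weighted linear bandits for non-stationary environments. NeurIPS 2019.
18. M. Xie, R. C.-W. Wong, A. Lall. Strongly truthful interactive regret minimization. SIGMOD 2019.
19. G. Zhang, N. Tatti, A. Gionis. Finding favourite tuples on data streams with provably few comparisons. KDD 2023.

## A Proofs for Section 4

We begin with three lemmas that serve both filters.

**Lemma 5.** *Blocks satisfying (B1) and (B2) can be computed with $O(s\log s)$ comparisons.*

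*Proof.* Maintain a list of representatives in which each beats the next. Insert each tuple of $S$ by binary search, abandoning the insertion if a tie occurs. At the end we have a list $y_1,y_2,\dots$, and every $x\in S$ equals or ties with some $y_i$.

By a second binary search, let $b(x)$ be the first index whose representative does not beat $x$. This is a non-increasing function of $\mathrm{util}(x)$. Since $b(x)\le i$, we have

$$\mathrm{util}(x)-\delta\le\mathrm{util}(y_i)\le\mathrm{util}(y_{b(x)})\le\mathrm{util}(x)+\delta,$$

which gives (B2). ∎

By (B1) and (B2), all facts recorded by Algorithms 2 and 3 are true.

**Lemma 6.** *Let $\Phi$ be a filter (2) with $T\ne\emptyset$ and true facts.*

*(a) If $x\in\Phi$, then $\mathrm{util}(x)\le\max_{y\in T}\mathrm{util}(y)+r\delta+\epsilon$.*

*(b) If $x\notin\Phi$, then $x$ has a witness: a vector $a$ and a number $\theta\ge0$ such that $a^T(z-y)\le w\theta$ for every fact $(y,z,w)$, and*

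$$a^Tx>\max_{y\in T}a^Ty+r\theta+\epsilon\|a\|.$$

*Proof.* For (a), apply $u^T$ to each summand in (2).

For (b), note that $\Phi$ is a polyhedron plus a ball, so it is closed and convex. Choose $a$ with $a^Tx>\sup_{y\in\Phi}a^Ty$. The supremum is finite, so $a^T(z-y)\le0$ for every fact of weight 0. Let $\theta\ge0$ be the least number for which the inequalities of the remaining facts hold. The supremum then equals $\max_{y\in T}a^Ty+r\theta+\epsilon\|a\|$. ∎

Call a filter construction *halving* if the following holds for every $A\subseteq D$ with $|A|\ge s$. When $S$ consists of $s$ uniform draws from $A$ without replacement, the expected number of tuples of $A\setminus S$ outside the filter is at most $|A|/2$.

**Lemma 7.** *Algorithm 1 always returns a tuple with loss at most $\epsilon+(1+r)\delta$. If the construction is halving, then with probability at least $1-1/n$ it builds at most $\lceil2\log_2n\rceil$ filters.*

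*Proof.* The utility of the champion never decreases. Hence every sampled tuple is at most $\delta$ better than the output. By Lemma 6(a), every discarded tuple is at most $r\delta+\epsilon$ better than some sampled tuple.

Let $A_0=D$. Let $A_j$ be the set of unread tuples outside the first $j$ filters at the moment when the $j$-th filter is stored, and let $A_j=\emptyset$ if this never happens. Given the stream up to that moment, $A_j$ arrives in uniformly random order, and its first $s$ tuples form the next sample. Thus $\mathbb E|A_j|\le n2^{-j}$. A further filter is built only if $A_j\ne\emptyset$. For $j=\lceil2\log_2n\rceil$, this has probability at most $1/n$. ∎

The main step is to show that the fine filter keeps few tuples.

**Lemma 8.** *With the parameters of Theorem 1, Algorithm 2 ends with $|T|\le t$.*

*Proof.* Let $R$ be the number of complete rounds. Call a round *pure* if it lies within one block, and *mixed* otherwise. From each complete round we select a *batch* of $L$ members. In a pure round we select $L$ pairwise tied members. They exist because one half of the interval in (B2) contains at least $L$ of the $2L$ utilities. In a mixed round we select any $L$ members.

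For points $y_1,\dots,y_j\in\mathbb B$ with mean $\bar y_j$, define

$$C(y_1,\dots,y_j)=\sum_{i\le j}(y_i-\bar y_j)(y_i-\bar y_j)^T.$$

This matrix has trace at most $j$, and $a^TCa\le\sum_i(a^Ty_i-m)^2$ for every real $m$. In particular, $a^TCa\le j\omega^2/4$ if the values $a^Ty_i$ lie in an interval of length $\omega$. Moreover,

$$C(y_1,\dots,y_j)=C(y_1,\dots,y_{j-1})+(1-\tfrac1j)\,vv^T,\qquad v=y_j-\bar y_{j-1}.\tag{3}$$

Let $C_q$ be this matrix for the batch of round $q$. Put

$$\ell=\frac1{2L^2},\qquad\beta=\frac{1-\kappa}{2L},\qquad\gamma=1-\frac\beta d,\qquad V_q=\frac{\epsilon^2}{\ell}I+\sum_{q'<q}\gamma^{q-q'}C_{q'}.$$

We show that $\det V_q$ grows geometrically.

*One member.* Fix a round $q\le R$, and let $y_1,\dots,y_L$ be its batch in order of insertion. Write $W_j=V_q+C(y_1,\dots,y_j)$, so that $W_1=V_q$.

Fix $2\le j\le L$. When $y_j$ was appended, it lay outside the filter. So it has a witness $(a,\theta)$ with respect to all earlier members of $T$ and all facts among them. Let $M$ be the largest value of $a^Ty$ over these members. Put $\lambda=M-a^T\bar y_{j-1}\ge0$ and $v=y_j-\bar y_{j-1}$. Then

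$$a^Tv>\lambda+r\theta+\epsilon\|a\|.\tag{4}$$

We bound the three kinds of contribution to $a^TW_{j-1}a$, besides the term $\epsilon^2\|a\|^2/\ell$.

1. *The current batch.* The numbers $M-a^Ty_i$ for $i<j$ are non-negative and sum to $(j-1)\lambda$. The contribution is therefore at most $L^2\lambda^2$.

2. *Earlier pure rounds.* By the facts of weight 1, the values of $a^Ty$ on such a batch lie in an interval of length $\theta$. The discount factors sum to at most $d/\beta$. The total contribution is at most
$$\frac{L\theta^2}4\cdot\frac d\beta=\frac1\ell\cdot\frac{d\,\theta^2}{4(1-\kappa)}.$$

3. *Earlier mixed rounds.* Every member $y$ of an earlier round satisfies $a^T(y_i-y)\le2\theta$ for all $i<j$. Averaging over $i$ gives $a^Ty\in[M-\lambda-2\theta,\,M]$.

   Number the earlier mixed rounds consecutively. Two of them whose numbers differ by at least two share no block, because a mixed round lies between them. By the facts of weight 0, all values $a^Ty$ in the first are at least all values in the second. Hence the ranges of values in the odd-numbered mixed rounds have total length at most $\lambda+2\theta$, and the same holds for the even-numbered ones. The total contribution is at most
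$$2\cdot\tfrac L4(\lambda+2\theta)^2\le L\lambda^2+4L\theta^2.$$

We have $\ell(L^2+L)\le1$. Using $1/(1-\kappa)\le1+2\kappa$, we also have

$$\frac d{4(1-\kappa)}+4L\ell\le d\Big(\frac14+\frac\kappa2\Big)+\frac{\kappa^2}8\le r^2.$$

Adding the contributions and applying (4) gives

$$\ell\,a^TW_{j-1}a\le\epsilon^2\|a\|^2+\lambda^2+r^2\theta^2\le(a^Tv)^2.$$

Since $a\ne0$, the Cauchy–Schwarz inequality yields $v^TW_{j-1}^{-1}v\ge\ell$. By (3) and the matrix determinant lemma,

$$\det W_j\ge\big(1+(1-\tfrac1j)\ell\big)\det W_{j-1}.$$

*One round.* We have $\sum_{j=2}^L(1-1/j)\ge L-2\sqrt L\ge(1-\kappa/2)L$. Furthermore, $V_{q+1}\succeq\gamma W_L$ and $\gamma^d\ge1-\beta$. Therefore

$$\frac{\det V_{q+1}}{\det V_q}\ge\Big(1+\frac{1-\kappa/2}{2L}\Big)\Big(1-\frac{1-\kappa}{2L}\Big)\ge1+\frac\kappa{4L}-\frac1{4L^2}\ge1+\frac\kappa{8L}.$$

*All rounds.* Initially $V_1=2L^2\epsilon^2I$. At the end,

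$$\frac{\operatorname{tr}V_{R+1}}d\le2L^2\epsilon^2+\frac L\beta\le6L^2.$$

The arithmetic–geometric mean inequality gives $(1+\kappa/(8L))^R\le(3/\epsilon^2)^d$, so $R\le32\kappa^{-1}Ld\ln(2/\epsilon)$. Finally, $|T|<2L(R+1)\le t$. ∎

**Lemma 9.** *The fine filter with $s=30t$ is halving.*

*Proof.* The filter only grows during Algorithm 2, so the final filter contains all of $S$.

For a fixed user, the final filter is determined by the set $T$ and its division into blocks. Indeed, these determine the order of $T$, the rounds, and all the facts. By (B1), the division is obtained by cutting the list of $T$, sorted by utility with equal utilities in lexicographic order, at some of its gaps. The filter is thus specified by at most $t$ positions in the sample and a pattern of cuts. There are at most $(es/t)^t2^t=(60e)^t$ specifications.

Fix a specification and condition on the tuples drawn at its positions. This fixes a filter that contains those tuples. If more than $|A|/4$ tuples of $A$ lie outside it, then all the other draws fall inside it with probability at most $(3/4)^{s-t}$.

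By a union bound, the final filter misses more than $|A|/4$ tuples with probability at most $(60e\,(3/4)^{29})^t\le1/4$. The expected number of missed tuples is therefore at most $|A|/2$. ∎

*Proof of Theorem 1.* Lemmas 7 and 9 give the loss bound and show that $O(\log n)$ filters are built with probability at least $1-1/n$. Each sample costs at most $s$ comparisons with the champion, $O(s\log s)$ for its blocks, and $2Lt$ within rounds. Each stored filter holds at most $t$ tuples, by Lemma 8. ∎

## B Proofs for Section 5

Call a sequence $x_1,\dots,x_m\in\mathbb B$ *independent* if for every $k$ there are a vector $a_k$ and a number $\theta_k\ge0$ such that

- **(I1)** $a_k^T(x_j-x_i)\le2\theta_k$ for all $i<j$ with $i,j\ne k$;
- **(I2)** $a_k^T(x_k-x_i)>r\theta_k+\epsilon\|a_k\|$ for all $i\ne k$.

**Lemma 10.** *An independent sequence has length at most $\tau$.*

*Proof.* Define the symmetric convex bodies

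$$P_k=\mathrm{conv}\{x_i-x_j:i,j\le k\}+\epsilon\mathbb B.$$

They increase with $k$ and lie between $\epsilon\mathbb B$ and $3\mathbb B$. Split the indices into *windows* on which $\lfloor\log_2(\mathrm{vol}\,P_k/\mathrm{vol}\,\epsilon\mathbb B)\rfloor$ is constant. There are at most $1+d\log_2(3/\epsilon)$ windows, so it suffices to prove $q-p\le\Psi$ for each window $\{p,\dots,q\}$.

Write $P=P_p$ and $P'=P_q$, so that $\mathrm{vol}\,P'\le2\,\mathrm{vol}\,P$. For $p<k\le q$, put $v_k=x_k-x_{k-1}$ and $h_k=\max_{y\in P}a_k^Ty$. Let $\lambda_k$ be the difference between the largest and smallest values of $a_k^Tx_i$ over $i<k$. Then $h_k\le\lambda_k+\epsilon\|a_k\|$.

By (I1), $a_k^Tx_{k-1}$ exceeds the smallest of these values by at most $2\theta_k$. Applying (I2) to the largest one gives

$$a_k^Tv_k>h_k+(r-2)\theta_k.\tag{5}$$

*The first value of $\Psi$.* Let $\eta=\min(r,2)/16$. Take a maximal subset of $P'$ that is $\eta$-separated in the norm of $P$. The translates of $\frac\eta2P$ around its points have disjoint interiors and lie in $(1+\frac\eta2)P'$. Hence $P'$ is covered by at most $2(1+2/\eta)^d$ translates of $\eta P$.

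Label each $k\in(p,q]$ by a pair of translates that contain $x_{k-1}-x_1$ and $x_k-x_1$, respectively. Suppose that $i<k$ receive the same label. Then $x_k-x_i$ and $x_{k-1}-x_{i-1}$ lie in $2\eta P$, so (I1) gives

$$a_k^Tv_k\le a_k^Tv_i+4\eta h_k\le2\theta_k+h_k/2.$$

Together with (5), this implies $h_k<8\theta_k$. Now (I2) yields

$$r\theta_k<a_k^T(x_k-x_i)\le2\eta h_k\le r\theta_k,$$

a contradiction. All labels are therefore distinct, and $q-p\le4(1+2/\eta)^{2d}$.

*The second value of $\Psi$.* We first show that $P'\subseteq2dP$. Take a non-zero $y\in P'$ with norm $\mu$ with respect to $P$. Let $\Pi$ be the $(d-1)$-dimensional volume of the orthogonal projection of $P$ along $y$. By symmetry, chords of $P$ parallel to $y$ have length at most $2\|y\|/\mu$, so $\mathrm{vol}\,P\le2\Pi\|y\|/\mu$.

The chord length of $P'$ in this direction is a concave function on the projection of $P'$, with maximum at least $2\|y\|$. The mean of a non-negative concave function on a $(d-1)$-dimensional convex body is at least $1/d$ times its maximum. Hence $\mathrm{vol}\,P'\ge2\Pi\|y\|/d$, and $\mu\le2d$.

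Now fix $k\in(p,q]$, and scale $(a_k,\theta_k)$ so that $a_k^Tv_k=1$. Then $h_k<1$ by (5), and $\theta_k<1/r$ by (I2). Since $P'\subseteq2dP$, the values $a_k^Tx_i$ for $i\le q$ lie in an interval of length $2d$.

For $j\ne k$, put $g_j=\min\{a_k^Tx_i:i\le j,\ i\ne k\}$. By (I1), $0\le a_k^Tx_j-g_j\le2/r$. So for $i\in(p,q]\setminus\{k,k+1\}$,

$$|a_k^Tv_i|\le(g_{i-1}-g_i)+2/r.$$

The drops $g_{i-1}-g_i$ are non-negative and sum to at most $2d$. Counting $i=k+1$ as well, at most $dr+1$ indices $i\ne k$ in $(p,q]$ have $|a_k^Tv_i|>4/r$.

Join each $k$ to these indices. The resulting graph has average degree at most $2dr+2$. By Turán's theorem, it has a set of at least $(q-p)/(2dr+3)$ pairwise non-adjacent vertices. On this set, the matrix $(a_k^Tv_i)$ has rank at most $d$, unit diagonal, and all other entries in $[-4/r,4/r]$. Hence $q-p\le(2dr+3)N(d,4/r)$. ∎

*Proof of Theorem 2.* By Lemmas 5 and 7, it suffices to show that the coarse filter is halving. This is trivial if $|A|=s$. Otherwise, draw one further tuple $x$ from $A\setminus S$, and put $U=S\cup\{x\}$. Given $U$, the tuple $x$ is uniform in $U$.

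List $U$ by decreasing utility, with equal utilities in lexicographic order. Let $K$ be the set of tuples for which (I1) and (I2) can be satisfied with respect to this list. The set $K$ depends only on $U$. Its members form an independent sequence, so $|K|\le\tau$ by Lemma 10.

By (B1), the facts of the coarse filter include $(y,z,2)$ whenever $y,z\in S$ and $y$ precedes $z$ in the list. If $x$ lies outside the filter, then its witness from Lemma 6(b) shows that $x\in K$. This has probability at most $\tau/(s+1)<1/2$. ∎

## C Proofs for Section 6

Each construction has one possible user for each tuple. That tuple is the user's unique best tuple, and the user declares a tie on every pair that does not contain it. We choose the user uniformly at random.

Consider an algorithm that makes at most $Q$ comparisons, and fix its random bits. Its *reference run* is the run in which every answer is a tie. This run displays at most $2Q$ tuples and outputs one. The true run coincides with it unless the best tuple is among those displayed.

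If the best tuple is the only acceptable output, the success probability is therefore at most $(2Q+1)/n$. Success with probability $2/3$ then forces

$$Q\ge n/3-1.\tag{6}$$

*Proof of Theorem 3.*

(a) For each polynomial $f$ over $\mathbb F_p$ of degree at most $j$, let $z_f\in\mathbb R^{p^2}$ be the indicator vector of its graph, divided by $\sqrt p$. These are $p^{j+1}$ unit vectors. Distinct polynomials agree on at most $j$ points, so the pairwise inner products lie in $[0,j/p]$.

Put $h=p\delta/j\le1$ and $x_f=(\sqrt{1-h},\sqrt h\,z_f)$, padded with zeros to dimension $d$. The user of $x_f$ has $u=x_f$. Then $x_f$ has utility 1, and all other utilities lie in $[1-h,\,1-h+\delta]$. All other tuples thus tie with each other and have loss at least $(p/j-1)\delta$. Now apply (6).

(b) Let $F$ be a matrix as in Definition 1, of size $n=N(d-1,\frac1{2r+4})$. Among its columns, choose a basis of the column space with maximum volume. By Cramer's rule, every column is a combination of the basis with coefficients in $[-1,1]$. After rescaling, this gives $F_{ki}=a_k^Ty_i$ with $a_k,y_i\in\mathbb R^{d-1}$, $\|a_k\|\le1$ and $\|y_i\|\le d$.

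Put

$$x_i=\big(0,\,(r+2)\delta\,y_i\big)\in\mathbb B,\qquad u_k=\big(\sqrt{1-\|a_k\|^2},\,a_k\big).$$

Under $u_k$, the tuple $x_k$ has utility $(r+2)\delta$, and all other utilities lie in $[-\delta/2,\delta/2]$. Every other tuple has loss at least $(r+\frac32)\delta>\epsilon+(1+r)\delta$. Now apply (6).

(c) Let $d'=\lfloor d/2\rfloor-2$. A maximal $\sqrt{8r}$-separated subset of the unit ball of $\mathbb R^{d'}$ has $m\ge(8r)^{-d'/2}$ points. Lifting them to the upper hemisphere gives unit vectors $z_i\in\mathbb R^{d'+1}$ with pairwise inner products at most $1-4r$. The unit vectors $y_i=(1,z_i)/\sqrt2$ then have pairwise inner products in $[0,1-2r]$.

Put $h=(1+2r)\delta\le1$. Place a copy of $\{hy_i\}$ in each of two orthogonal subspaces of dimension $d'+2$. The user of a tuple $x$ has $u=x/h$. That tuple has utility $h$, and all other utilities lie in $[0,\delta]$. Tuples of the other copy have utility 0, and hence loss $h>\epsilon+(1+r)\delta$.

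The output of the reference run lies in the wrong copy for half of the $2m$ users. The success probability is therefore at most $\frac12+\frac{2Q}{2m}$, which forces $Q\ge m/6$. ∎

*Proof of Corollary 4.* The first statement is Theorem 1. For the others, let $p$ be the largest prime with $p^2<d$. The prime number theorem gives $p=(1-o(1))\sqrt d$. Since $\epsilon=\delta$, the permitted loss is $(2+r)\delta$.

If $r=(\frac12-\kappa)\sqrt d$, this is below $(p/2-1)\delta$ for large $d$. Theorem 3(a) with $j=2$ then gives $\Omega(d^{3/2})$ comparisons.

If $r=o(\sqrt d)$, the permitted loss is below $(p/j-1)\delta$ for every fixed $j$ and large $d$. Theorem 3(a) then gives $\Omega(d^{(j+1)/2})$ comparisons on a database with $\log n=O(\log d)$. As $j$ is arbitrary, no polynomial bound holds. ∎
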